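\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,braket}
\def\tr{{\rm Tr}}
\def\eps{\varepsilon}
\def\id{\mathbbm{1}}
\def\C{\mathbb{C}}
\def\Ex{\mathbb{E}}
\def\cN{\mathcal{N}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cX{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Zero-Error Quantum Communication at the Two-Way Capacity\\ of the Pure-Loss Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that two-way classical communication removes all error from quantum communication over the pure-loss bosonic channel, at no cost in rate.
For every transmissivity $0<\eta<1$, and with no initial entanglement, $n$ uses produce $-n\log(1-\eta)-O(\log^*n)$ perfect ebits with probability one, where $\log^*$ is the iterated logarithm.
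The same holds for the quantum-limited amplifier of gain $1/\eta$.
When the expected photon number is constrained, adaptive codes attain the energy-constrained capacity of the pure-loss channel with zero error.
The method also gives a zero-error hashing inequality, without catalysts, for finite-dimensional states whose support satisfies a genericity condition.
Finally, for every finite-dimensional dephasing channel, nonadaptive two-way codes come within ten qubits of the minimax converse, in its form with positive partial transpose states, at every blocklength and every error.
This gives a combinatorial formula for their optimal zero-error rate.
\end{abstract}

\section{Introduction}

The capacity of a channel is defined by letting the error vanish as the blocklength grows.
It says little about codes of fixed length that must fail very rarely, or never.
For classical channels, the standard limit on such codes is the minimax converse of Polyanskiy, Poor, and Verd\'u~\cite{ppv}.
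Renes~\cite{renes} and Tomamichel, Berta, and Renes~\cite{tbr} gave quantum versions.
For qubit dephasing, Renes showed that the bound reduces to that of the binary symmetric channel, and that classical codes give equally good quantum codes.
The quantum problem thereby inherits the gap between classical codes and the converse at very small error.
However, the quantum converse also applies when sender and receiver may talk freely.
One can therefore ask whether conversation closes the gap, all the way down to zero error.

The best general achievability bounds use one-way communication and leave a nonzero error~\cite{bcy,cheng,canwilde}.
For dephasing channels their exponent is known to be optimal above a critical rate~\cite{bcy}.
Exact distillation has been studied for classes of operations larger than local operations and classical communication (LOCC)~\cite{wangduan,zhuwang,llf}.
Within LOCC, Ambainis and Gottesman~\cite{ag} showed that adaptive parity checks attain the Hamming bound against Pauli errors of bounded weight, in analogy with Shannon's theorem on zero-error feedback capacity~\cite{shannon}.
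Yamasaki and Murao~\cite{ym} gave exact protocols based on the Koashi--Imoto decomposition of the state.

The question is especially sharp for the pure-loss channel, the basic model of an optical fibre.
Its two-way capacity is $-\log(1-\eta)$~\cite{plob}, with a strong converse~\cite{wtb}, and its energy-constrained two-way capacity was recently determined~\cite{pirandola,falco}.
Known schemes either make a small error or deliver a random amount of entanglement~\cite{winnel}.
This may seem unavoidable, since a finite-energy signal can lose all its photons.
We know of no earlier protocol that produces even one perfect ebit with certainty from a bounded number of uses when $\eta\le1/2$.

In this paper we show that the zero-error two-way capacity of the pure-loss channel equals its ordinary two-way capacity, for every $0<\eta<1$, with or without a bound on the expected energy.
We also prove a zero-error counterpart of the hashing inequality~\cite{dw} for generic finite-dimensional supports, and show that two-way codes attain the minimax converse for dephasing channels to within ten qubits.
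None of these results assumes initial entanglement.

The main difficulty is to obtain the first perfect ebit.
For $\eta\le 1/2$ the environment can hold a copy of the receiver's output, and no measurement by the receiver alone removes this symmetry.
We remove it in every branch of a short conversation, using an algebraic construction with symmetric polynomials.
A small stock of perfect ebits can then be made to grow at the full rate.

The paper proceeds as follows.
Section~\ref{sec:setup} fixes notation and the coding scenario, and Sec.~\ref{sec:results} states the three theorems.
Section~\ref{sec:exact} constructs exact decoders, and Sec.~\ref{sec:seed} removes their need for initial entanglement.
Section~\ref{sec:examples} treats the bosonic and dephasing channels.
We end with the questions that remain open.

\section{Mathematical Setup}
\label{sec:setup}

\subsection{States and subspaces}

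Systems are finite-dimensional except for bosonic modes.
Logarithms are binary, $*$ denotes the adjoint, $\|\cdot\|$ is the operator norm, and $\Phi_M$ is the maximally entangled state of Schmidt rank $M$.

At zero error only the support of a state matters.
Let $S\subseteq A\otimes B$ be a subspace of dimension $|S|$ with projector $\Pi$.
Write it as the range of an isometry $V=\sum_a\ket a\otimes V_a$ from a space $E$, so that $\sum_aV_a^*V_a=\id$.
Define
\begin{align}
\lambda(S)&=\|\tr_A\Pi\|=\Big\|\sum_aV_aV_a^*\Big\|=\Big\|\sum_{a,b}\ket a\!\bra b\otimes V_a^*V_b\Big\|,\\
\gamma(S)&=\Big\|\sum_{a,b}\ket b\!\bra a\otimes V_a^*V_b\Big\|.
\end{align}
Both are multiplicative under tensor products, and $\lambda(S)\le|S|$.
The quantity $-\log\lambda(S)$ is the order-zero Petz--R\'enyi coherent information of any state with support $S$.

To interpret $\gamma$, let $A'$ be a copy of $A$.
For $y=\sum_b\ket b\otimes y_b$ put $w=\sum_b\ket b_{A'}\otimes Vy_b$.
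Then $\|w\|=\|y\|$, and the expectation in $y$ of the operator defining $\gamma$ equals the expectation in $w$ of the swap of $A$ and $A'$.
Hence $\gamma(S)\le1$, with equality exactly when $A'\otimes S$ contains a nonzero vector that is symmetric or antisymmetric under this swap.
In other words, $\gamma(S)<1$ says that $S$ supports no state with a symmetric extension on $A$; compare~\cite{www}.

Our instruments have one Kraus operator per outcome, and all outcomes are announced.
A protocol \emph{takes $S$ into} a family of subspaces if, for every input supported on $S$, the output is supported on a member of the family determined by the transcript.
We say that $S$ \emph{yields} $\Phi_M$ if a finite-round LOCC protocol converts every state supported on $S$ exactly into $\Phi_M$.

\subsection{Coding scenario and minimax bound}

An $(M,\eps)$ code uses a channel $n$ times, interleaved with LOCC and starting from no entanglement, to produce a state $\rho$ with $\tr[\Phi_M\rho]\ge1-\eps$.
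By teleportation, an $(M,0)$ code transmits $\log M$ qubits perfectly.
A code is \emph{nonadaptive} if the sender prepares one pure state, sends part of it through all uses of the channel, and all LOCC comes afterwards.

Let $M^*(\cN,\eps)$ be the largest size of a nonadaptive code for $\cN$, where $\cN$ may be a tensor power.
We use the minimax converse in its form with positive partial transpose (PPT) states~\cite{renes,tbr}:
\begin{align}
\label{eq:minimax}
M^*(\cN,\eps)\le\frac1{f(\cN,\eps)},\qquad
f(\cN,\eps)=\inf_{\psi}\ \min_{\substack{0\le\Gamma\le\id\\ \tr[\Gamma\,({\rm id}\otimes\cN)(\psi)]\ge1-\eps}}\ \max_{\sigma\ {\rm PPT}}\tr[\Gamma\sigma].
\end{align}
It follows by taking $\Gamma$ to be the adjoint of the decoder applied to $\Phi_M$, since PPT states have overlap at most $1/M$ with $\Phi_M$~\cite{rains}.
PPT states satisfy $\sigma\le\id_A\otimes\sigma_B$, so the inner maximum is at most $\|\tr_A\Gamma\|$.
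Renes~\cite{renes} discussed the variant of the bound built from the operators $\id_A\otimes\sigma_B$.
At $\eps=0$ that variant is $\lambda(S)$, and we shall show how to achieve it.

\section{Achievability bounds}
\label{sec:results}

Put $Q_\eta=-\log(1-\eta)$ and $g(x)=(x+1)\log(x+1)-x\log x$.

\begin{theorem}
\label{thm:loss}
Let $0<\eta<1$.
\begin{enumerate}
\item[(a)] For the pure-loss channel of transmissivity $\eta$, and for the quantum-limited amplifier of gain $1/\eta$, the largest size $M(n)$ of a zero-error code of length $n$ satisfies
\begin{align}
nQ_\eta-O(\log^*n)\le\log M(n)\le nQ_\eta .
\end{align}
The lower bound is attained by nonadaptive codes whose inputs are halves of two-mode squeezed states of finite energy. The implied constant depends on $\eta$.
\item[(b)] Let $0<\bar N<\infty$, and require the total number of input photons, averaged over all measurement outcomes, to be at most $n\bar N$.
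Then the zero-error capacity of the pure-loss channel under adaptive codes is $g(\bar N)-g((1-\eta)\bar N)$.
\end{enumerate}
\end{theorem}

The upper bounds are the known converses, \cite{plob,wtb} for (a) and~\cite{pirandola,falco} for (b).
They apply at finite $n$ because an exact code can be repeated.
The finite-dimensional counterpart of Theorem~\ref{thm:loss} is the following.

\begin{theorem}
\label{thm:hashing}
Suppose $\lambda(S)<1$ and at least one of the following holds:
\begin{enumerate}
\item[(i)] $\gamma(S)<1$;
\item[(ii)] for some $Y:A\to\C^2$, the vector $(Y\otimes\id)\psi$ has Schmidt rank two for every nonzero $\psi\in S$.
\end{enumerate}
Then $S^{\otimes n}$ yields $\Phi_M$ with $\log M\ge-n\log\lambda(S)-O(\log^*n)$.
\end{theorem}

Condition (ii) is automatic when $|A|=2$, since a product vector in $S$ would force $\lambda(S)\ge1$.
It also holds for all $S$ outside a proper algebraic subset of the Grassmannian.
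Indeed, $\lambda(S)<1$ implies $|S|<|B|$, and a generic pencil of $|B|\times|S|$ matrices then has full column rank at every nonzero parameter.

A \emph{dephasing channel} acts as $\ket x\!\bra y\mapsto\braket{\phi_y|\phi_x}\ket x\!\bra y$, for a finite family of unit vectors $\phi_x$.
This class is closed under tensor products and includes arbitrarily correlated phase noise.

\begin{theorem}
\label{thm:dephasing}
For every dephasing channel $\cN$ and every $0\le\eps<1$,
\begin{align}
-\log f(\cN,\eps)-10\le\log M^*(\cN,\eps)\le-\log f(\cN,\eps).
\end{align}
Moreover $f(\cN^{\otimes n},0)=\nu^{-n}$, where
\begin{align}
\nu=\max_{T\neq\emptyset}\frac{|T|}{\dim{\rm span}\{\phi_x:x\in T\}}.
\end{align}
The optimal zero-error rate of nonadaptive two-way codes is therefore $\log\nu$.
\end{theorem}

\section{Exact decoding}
\label{sec:exact}

In this section and the next, Alice holds $A$ and Bob holds $B$.

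\subsection{Removing a small correlation}

Approximate decoupling in operator norm can be made exact at the price of one qubit.
Bob splits the correlation into pieces, each of which Alice can erase by a binary measurement.

\begin{lemma}
\label{lem:decode}
Let $L=2M$ and $X:\C^L\otimes E\to B$. Put $G=X^*X$ and $\sigma=\frac1L\tr_{\C^L}G$.
If $2\|G-\id\|+\|\sigma-\id\|\le1$, then the subspace $\{\sum_l\ket l\otimes X(\ket l\otimes e):e\in E\}$ yields $\Phi_M$.
\end{lemma}

\begin{proof}
Let $U$ be a uniformly random traceless Hermitian unitary on $\C^L$.
By Schur's lemma,
$\Ex[G-UGU]=\frac{L^2}{L^2-1}(G-\id\otimes\sigma)$.
By Carath\'eodory's theorem, a finitely supported distribution $p_U$ has the same average.
The operators
\begin{align}
G_U=\id\otimes\sigma+(1-L^{-2})(G-UGU)
\end{align}
are positive by hypothesis and average to $G$, which is invertible.
Hence the Kraus operators $\sqrt{p_U}\,G_U^{1/2}G^{-1}X^*$ form an instrument on the range of $X$.
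Bob applies it, leaving $\sum_l\ket l\otimes G_U^{1/2}(\ket l\otimes e)$.

Let $P_\pm$ be the rank-$M$ eigenprojectors of $U$.
Alice measures $\{P_\pm^T\}$, which replaces $G_U^{1/2}$ by $G_U^{1/2}P_\pm$.
Since $P_\pm(G-UGU)P_\pm=0$, we have $P_\pm G_UP_\pm=P_\pm\otimes\sigma$.
By polar decomposition, Bob can apply a unitary that turns $G_U^{1/2}P_\pm$ into $P_\pm\otimes\sigma^{1/2}$.
The state is now a maximally entangled vector of rank $M$, tensored with $\sigma^{1/2}e$.
\end{proof}

\subsection{Random compression}

As in state merging~\cite{how}, Alice first compresses her system at random.
Here every outcome must succeed, and the next lemma lets her avoid the bad ones.

\begin{lemma}
\label{lem:instrument}
Let $Y$ be an operator on $A$, with finite-dimensional output, whose entries are independent, identically distributed, centred complex Gaussians.
If a set of operators contains $Y$ with probability greater than $35/36$, then there is a finite instrument whose Kraus operators are multiples of members of that set.
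\end{lemma}

\begin{proof}
Otherwise $\id$ is outside the convex cone generated by the operators $Y^*Y$ with $Y$ in the set.
Then there is a Hermitian $H\ne0$ with $\tr H\le0\le\tr[HY^*Y]$ for all such $Y$.
The variable $\xi=\tr[HY^*Y]-\Ex\tr[HY^*Y]$ is a nontrivial linear combination of independent centred exponential variables, so $\Ex\xi^4\le9(\Ex\xi^2)^2$.
H\"older's inequality gives $(\Ex|\xi|)^2\ge\Ex\xi^2/9$.
Since $\xi$ is centred, Cauchy--Schwarz gives $(\Ex|\xi|)^2\le4\Pr[\xi<0]\,\Ex\xi^2$.
Thus $\xi<0$ with probability at least $1/36$.
In that event $\tr[HY^*Y]<0$, so $Y$ is outside the set, a contradiction.
\end{proof}

The following estimate adapts the moment comparison of Haagerup and Thorbj{\o}rnsen~\cite{ht}, using the row and column argument of Buchholz~\cite{buchholz}.

\begin{lemma}
\label{lem:moments}
Let $\lambda(S)\le\lambda\le1$.
Let $Y_a$ be independent $K\times L$ complex Gaussian matrices with entries of variance $1/K$.
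Put $X=\sum_aY_a\otimes V_a$ and $W=X^*X-\id$.
For even $q$ and any integer $J\ge\lambda L$,
\begin{align}
\label{eq:wishart}
\Ex\tr W^q\le|S|\,L\ \Ex\|Z^*Z-\id\|^q,
\end{align}
where $Z$ is a $K\times J$ Gaussian matrix with the same entry variance. Also
\begin{align}
\label{eq:crude}
\Ex\tr W^q\le|S|\,\big(qL\max\{\sqrt{\lambda(S)},\gamma(S)\}\big)^q .
\end{align}
\end{lemma}

\begin{proof}
Let $c(\pi)$ count the cycles of a permutation of $\{1,\dots,q\}$, and let $\tau$ be the cycle $i\mapsto i+1$.
Wick's formula gives
\begin{align}
\label{eq:wick}
\Ex\tr W^q=\sum_\pi K^{c(\pi)-q}L^{c(\tau^{-1}\pi)}\,t(\pi),\qquad
t(\pi)=\sum_{a_1,\dots,a_q}\tr\prod_{i=1}^qV_{a_i}^*V_{a_{\pi(i)}} .
\end{align}
The sum is over permutations without fixed points, because the identity was subtracted from $X^*X$.

Each summation index occurs in two different factors.
Give it an auxiliary register, with a ket at its right occurrence and a bra at its left occurrence.
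Each factor then becomes $\sum_{a,b}O_{ab}\otimes V_a^*V_b$, where $O_{ab}$ is one of
$\ket a\!\bra b$, $\ket b\!\bra a$, $\ket{a,b}$, $\bra{a,b}$.
The first two have norms $\lambda(S)$ and $\gamma(S)$.
The last two have squared norm $\|\sum_{a,b}V_a^*V_bV_b^*V_a\|\le\lambda(S)$.
Since there are at most $q^q$ permutations, \eqref{eq:crude} follows.

For \eqref{eq:wishart}, use $\gamma(S)\le1$ and assign a factor $\sqrt\lambda$ to each ket $\ket a$ and each bra $\bra b$.
Every $i$ with $\pi(i)>i$ produces one of each, so $|t(\pi)|\le|S|\lambda^{\#\{i:\pi(i)>i\}}$.
The least element $i$ of any cycle of $\tau^{-1}\pi$ has $\pi(i)>i$ or $\pi(i)=1$.
Hence the exponent is at least $c-1$, where $c=c(\tau^{-1}\pi)$, and
$L^c|t(\pi)|\le|S|LJ^{c-1}$.
Applying \eqref{eq:wick} to $Z$, we conclude that $\Ex\tr W^q\le(|S|L/J)\,\Ex\tr(Z^*Z-\id)^q$.
\end{proof}

\begin{proposition}
\label{prop:compress}
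There is a universal constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\lambda(S)\le\lambda\le1$ and $K\ge C\log(2|S|/\lambda)$, then $S$ together with $\Phi_K$ yields $\Phi_M$ for $M=\lfloor K/(64\lambda)\rfloor$.
\item[(b)] Let $q$ be the least even integer with $q\ge\log(100|S|)$. If $\max\{\sqrt{\lambda(S)},\gamma(S)\}\le1/(12qM)$, then $S$ alone yields $\Phi_M$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $L=2M$.
Suppose Alice applies the operator $\ket a\mapsto\sum_{l,k}(Y_a)_{kl}\ket l\ket k$ and teleports the register $\C^K$ to Bob.
The resulting subspace has the form in Lemma~\ref{lem:decode}, with $X$ as in Lemma~\ref{lem:moments}.
By Lemma~\ref{lem:instrument}, it suffices that the hypothesis of Lemma~\ref{lem:decode} hold with probability at least $0.98$.

For (a), take $J=\lceil K/32\rceil$.
As $K\to\infty$ the extreme singular values of $Z$ converge to $1\pm32^{-1/2}$~\cite{baisilverstein}.
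By Gaussian concentration, their fluctuations have $L^{2q}$ norm $O(\sqrt{q/K})$.
Since $(1+32^{-1/2})^2-1<0.385$, we have $\Ex\|Z^*Z-\id\|^q\le0.39^q$ once $K/q$ exceeds a universal constant.
Choose the least even $q$ with $|S|L(0.39/0.4)^q\le0.01$.
Then $q=O(\log(2|S|/\lambda)+\log K)$, so $K/q$ is large when $C$ is.
Markov's inequality and \eqref{eq:wishart} give $\|W\|\le0.4$ with probability at least $0.99$.

The operator $\sigma$ is itself of the form $X^*X$, with parameters $(KL,1)$ in place of $(K,L)$.
Applying \eqref{eq:wishart} with $J=1$ gives $\Ex\tr(\sigma-\id)^q\le|S|\,0.1^q$ for large $C$.
Hence $\|\sigma-\id\|\le0.2$ with probability at least $0.99$.

For (b), take $K=1$.
By \eqref{eq:crude}, $\Pr[\|W\|>1/3]\le|S|2^{-q}\le0.01$, and $\|\sigma-\id\|\le\|W\|$.
\end{proof}

The entanglement needed in (a) is so small that it can be generated recursively.

\begin{corollary}
\label{cor:bootstrap}
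Let $M(n)$ be the largest Schmidt rank that can be produced exactly from $n$ uses of a source, and let $Q>0$.
Suppose $M(n)\to\infty$.
Suppose also that $m$ uses can be taken into subspaces with $\lambda=O(2^{-mQ})$ and $\log|S|=O(m\log m)$, uniformly in the outcomes.
Then $\log M(n)\ge nQ-O(\log^*n)$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:compress}(a), there is a constant $c$ such that, for all large $m$,
\begin{align}
M(n')\ge m^2\quad\Longrightarrow\quad\log M(n'+m)\ge\log M(n')+mQ-c .
\end{align}
Iterating with one large fixed $m$ gives $\log M(n)\ge nQ/2$ for large $n$.
Now take $n'=\lceil(4/Q)\log n\rceil$ and $m=n-n'$.
The deficit $\Delta(n)=nQ-\log M(n)$ satisfies $\Delta(n)\le\Delta(n')+c$, and $O(\log^*n)$ such steps reduce $n$ to a constant.
\end{proof}

\section{Removing symmetric extensions}
\label{sec:seed}

It remains to start the recursion.
Proposition~\ref{prop:compress}(b) does this when $\gamma<1$.
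If $\gamma=1$, tensor powers do not help, and Bob must prepare the state before Alice measures.
The following result is the central step of the paper.

\begin{proposition}
\label{prop:seed}
Let $\cX$ be a compact set of $p$-dimensional subspaces of $\C^2\otimes B$, none containing a nonzero product vector.
There are constants $r$, $D$ and $0<\gamma_0<1$ such that every tensor product of $r$ members of $\cX$ can be taken by LOCC into subspaces $S$ with $\gamma(S)\le\gamma_0$ and $|S|\le D$.
\end{proposition}

\begin{proof}
Enlarge $\cX$ so that it is closed under Pauli operators on $\C^2$.
The first two steps put the state in a standard form, up to an invertible map on Bob's side.
The third finds filters that succeed for every outcome of a measurement by Alice.
The fourth replaces these filters by an instrument.

\emph{Step 1: polynomials in one variable.}
Let $\cP_j$ be the space of polynomials in $z$ of degree at most $j$, with $\cP_{-1}=0$.
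For $S\in\cX$, the absence of product vectors means that every nontrivial combination of $V_0$ and $V_1$ is injective.
By Kronecker's normal form~\cite{gantmacher}, the pair $(V_0,V_1)$ is equivalent to a direct sum of $|B|-p$ blocks $\cP_{j-1}\to\cP_j$.
On each block $V_0$ is the inclusion and $V_1$ is multiplication by $z$, and the degrees $j\ge0$ sum to $p$.

Consider the linear maps $\ell:B\to\cP_p$ with $\ell V_1=z\,\ell V_0$.
On a block of degree $j$ they are the multiplications by members of $\cP_{p-j}$.
These maps are therefore jointly injective, and they form a space of dimension $h=(p+1)(|B|-p)-p$.
Since $h$ is independent of $S$, this space varies continuously with $S$.
Stacking an orthonormal basis of it gives an injection $L_S:B\to\cP_p\otimes\C^h$ with
\begin{align}
(\id\otimes L_S)S\subseteq\{\ket0\otimes F+\ket1\otimes zF:\ F\in\cP_{p-1}\otimes\C^h\}.
\end{align}
By compactness, the singular values of $L_S$ are bounded above and away from zero on $\cX$.

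\emph{Step 2: symmetric polynomials.}
Take $n=2p-1$ members of $\cX$.
Alice applies the instrument whose Kraus operators are proportional to $P_{\rm sym}\varsigma$, where $\varsigma$ ranges over Pauli strings and $P_{\rm sym}$ projects onto the $2p$-dimensional symmetric subspace.
Absorb $\varsigma$ into the choice of members of $\cX$, and use a separate variable $z_i$ for each.
In the Dicke basis, the image of the state under the tensor product of the maps $L_S$ has the form $\sum_{k=0}^n\ket k\otimes u_kF$.
Here $u_k$ is $\binom nk^{-1/2}$ times the $k$th elementary symmetric polynomial, and $F$ is vector-valued, of degree at most $p-1$ in each variable.

Symmetric polynomials of degree at most $j$ in each variable are naturally identified with the space $\cH_j$ of homogeneous forms of degree $j$ in $u_0,\dots,u_n$.
Writing ${\rm Alt}$ for antisymmetrization in the variables, define
\begin{align}
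\partial F=\Big(\frac{{\rm Alt}(z^\alpha F)}{\prod_{i<i'}(z_i-z_{i'})}\Big)_{\alpha\in\{0,\dots,n-1\}^n}.
\end{align}
The components are symmetric polynomials.
The map $\partial$ commutes with multiplication by each $u_k$.
It does not raise the degree in any variable, since the denominator has degree $n-1$ in each.
It is also injective.
Indeed, at a point with distinct coordinates, Lagrange interpolation gives a combination of the $z^\alpha$ that equals one there and vanishes at all other permutations of the point, so $\partial F=0$ forces $F$ to vanish there.

Composing these maps gives an injection of Bob's space into $B_*=\cH_p\otimes\C^{h'}$, for a fixed $h'$.
Bob adds an unused direct summand to his space, and we extend the injection to an invertible map $\Lambda$ onto $B_*$.
The state now lies in $(\id\otimes\Lambda^{-1})S_*$, where
\begin{align}
S_*=\Big\{\sum_{k=0}^{2p-1}\ket k\otimes u_kF:\ F\in\cH_{p-1}\otimes\C^{h'}\Big\}.
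\end{align}
The map $\Lambda$ is known to both parties and belongs to a fixed compact set of invertible matrices.

\emph{Step 3: filters.}
Group the $2p$ indices $k$ into $p$ pairs, and let $P_s$ project onto the $s$th pair.
Let $T:B_*\to(\C^2)^{\otimes p}\otimes\C^{h'}$ extract the coefficients of the monomials that contain exactly one variable from each pair.
For $k$ in the $s$th pair, $T(u_kF)$ is $\ket k$ on the $s$th qubit, tensored with a vector that depends on $F$ and $s$ but not on $k$.
Thus, for every $s$, each vector of $(P_s\otimes T)S_*$ has a perfect ebit as a tensor factor.

The same holds in any basis $U$ of $\C^{2p}$ that is orthonormal, with the dual change of the variables $u_k$.
Call the resulting operators $P_{U,s}$ and $T_U$.
Since $\cH_p$ is an irreducible representation of the unitary group, $\bigcap_U\ker T_U=0$.
Fix finitely many bases with this property, and let $U$ be uniformly distributed over them.

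\emph{Step 4: an instrument.}
Let $\Pi_U$ project onto $\ker(T_U\Lambda)$.
It depends continuously on $\Lambda$, and $\|\Ex\Pi_U\|<1$.
By compactness this bound is uniform in $\Lambda$.
Carry out Step 2 on $t$ groups, obtaining maps $\Lambda_1,\dots,\Lambda_t$.
For independent bases $\mathbf U=(U_1,\dots,U_t)$, let $\Pi_{\mathbf U}$ be the tensor product of the corresponding projectors.
A fixed $t$ ensures $\|\Ex\Pi_{\mathbf U}\|\le1/12$.

The linear map $\Psi(Z)=\Ex[(\id-\Pi_{\mathbf U})Z(\id-\Pi_{\mathbf U})]$ then satisfies $\|Z-\Psi(Z)\|\le\frac14\|Z\|$.
Therefore $Z=\Psi^{-1}(\id)$ exists, is Hermitian, and has $\|Z-\id\|\le1/3$.
Bob applies the instrument
\begin{align}
R_{\mathbf U}=\big(\Pr[\mathbf U]\,(\id-\Pi_{\mathbf U})Z(\id-\Pi_{\mathbf U})\big)^{1/2},
\end{align}
and Alice measures $\{P_{U_i,s}\}_s$ on her $i$th system, for each $i$.
Let $S$ be the resulting subspace.

The kernel of $R_{\mathbf U}$ is the range of $\Pi_{\mathbf U}$.
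This is the common kernel of the maps $T_{U_i}\Lambda_i$, each acting on its own tensor factor.
These maps therefore factor as $T'_iR_{\mathbf U}$, with the $T_i'$ jointly injective on the range of $R_{\mathbf U}$.
Suppose $0\ne w\in A'\otimes S$ is symmetric or antisymmetric in $A$ and $A'$.
Choose $i$ with $T_i'w\ne0$.
By Step 3, in the vector $T_i'w$ one of Bob's qubits is maximally entangled with Alice's $i$th qubit.
By symmetry it is also maximally entangled with the corresponding qubit of $A'$, which is impossible.
Hence $\gamma(S)<1$.

Finally, $R_{\mathbf U}\bigotimes_i\Lambda_i^{-1}$ depends continuously on the $\Lambda_i$, and its kernel does not depend on them.
So, for each of the finitely many outcomes, $S$ has constant dimension and varies continuously.
Compactness gives $\gamma_0$ and $D$, with $r=nt$.
\end{proof}

\begin{corollary}
\label{cor:start}
Suppose a source can supply members of a set $\cX$ as in Proposition~\ref{prop:seed}, and can also supply subspaces of bounded dimension with $\lambda\le\lambda_0<1$.
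Then every $\Phi_M$ can be produced exactly from a bounded number of uses.
\end{corollary}

\begin{proof}
Choose an integer $c$ with $D\lambda_0^c\le\gamma_0^2$.
Combine $j$ outputs of Proposition~\ref{prop:seed} with $cj$ subspaces of the second kind.
The tensor product has $\max\{\sqrt\lambda,\gamma\}\le\gamma_0^j$ and $\log|S|=O(j)$.
Proposition~\ref{prop:compress}(b) applies for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hashing}]
By Corollary~\ref{cor:bootstrap}, we need only show that $M(n)\to\infty$.
Under (i), apply Proposition~\ref{prop:compress}(b) to $S^{\otimes n}$.
Under (ii), the operators $Y$ that fail the condition form a proper algebraic set, being the projection of a closed condition on $Y$ and $[\psi]\in\mathbb P(S)$.
A Gaussian $Y$ therefore satisfies it almost surely.
By Lemma~\ref{lem:instrument}, Alice can take $S$ into a finite set $\cX$ as in Proposition~\ref{prop:seed}, and Corollary~\ref{cor:start} applies.
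\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Pure-loss channel and amplifier}

Send half of $\sum_jx^{j/2}\ket{j,j}$, with $0<x<1$, through the pure-loss channel.
The Kraus operator for the loss of $k$ photons leaves a vector proportional to
\begin{align}
\label{eq:kraus}
\sum_j(x\eta)^{j/2}\binom{j+k}{k}^{1/2}\ket{j+k,j}\ \propto\ (\hat b^*)^k\sum_j(x\eta)^{j/2}\ket{j,j}.
\end{align}
Here $\hat b^*$ is the creation operator of the first mode, which the sender retains.
For the amplifier of gain $1/\eta$, the operator adding $k$ photons gives the same vector with the two parties exchanged.
In both cases the first mode will play the role of $B$ and the second that of $A$.

We reduce to finite dimensions by measuring the lattice syndrome of Gottesman, Kitaev, and Preskill~\cite{gkp} on each mode.
This reveals no photon number.

\begin{lemma}
\label{lem:lattice}
Let $d,N$ be integers with $0<d/N<\eta$, put $b=N-d$, and choose $x=d/(\eta N)$.
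Local measurements take the output into a compact set of $b$-dimensional subspaces of $\C^d\otimes\C^N$.
For $d=2$ these contain no nonzero product vector.
With $\tau(y)=\sum_{0\neq u\in\mathbb Z[i]}e^{-\pi y|u|^2/2}$, they satisfy, whenever $\tau(d)<1$,
\begin{align}
\label{eq:latticebound}
\lambda(S)\le\frac bN\cdot\frac{1+2\tau(db/N)}{1-\tau(d)} .
\end{align}
\end{lemma}

\begin{proof}
For a positive integer $s$, let $\cF_s$ be the Bargmann space of entire functions that are square integrable with weight $e^{-\pi s|z|^2}$.
Its reproducing kernel is $k^s_w(z)=se^{\pi sz\bar w}$.
The lattice points $\ell=\ell_1+i\ell_2\in\mathbb Z[i]$ act by the unitary representation
\begin{align}
(T^s_\ell F)(z)=(-1)^{s\ell_1\ell_2}e^{\pi s(\bar\ell z-|\ell|^2/2)}F(z-\ell),
\end{align}
and $T^{s+s'}_\ell(FF')=(T^s_\ell F)(T^{s'}_\ell F')$.

For a character $\chi$ of the lattice, let $\Theta_s(\chi)$ be the space of entire functions with $T_\ell^sF=\chi(\ell)F$ for all $\ell$.
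This space of theta functions has dimension $s$~\cite{mumford}.
Give it the weighted $L^2$ norm on the unit square.
By Parseval's identity, the maps $Z^s_\chi=\sum_\ell\bar\chi(\ell)T_\ell^s$ define an isometry from $\cF_s$ into $\int^\oplus\Theta_s(\chi)\,d\chi$.
They thus define an instrument with outcome $\chi$.
Unfolding the lattice sum shows that $\cK_s(z,w)=(Z^s_\chi k^s_w)(z)$ is the reproducing kernel of $\Theta_s(\chi)$.

Identify $B$ with $\cF_N$ and $A$ with the complex conjugate of $\cF_d$.
Since $\|z^j\|^2=j!/(s(\pi s)^j)$ in $\cF_s$ and $x\eta=d/N$, the vector \eqref{eq:kraus} is proportional to $z^kk^d_w(z)$.
Measuring $A$ with outcome $\chi'$ replaces $k^d_w(z)$ by $\cK_d(z,w)$.
For $\theta\in\Theta_d(\chi')$ we have $Z^N_\chi(z^k\theta)=\theta\,Z^b_{\chi\bar\chi'}(z^k)$.
After $B$ is measured with outcome $\chi$, the state is therefore supported on the range $S$ of
\begin{align}
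R:\ F\longmapsto\sum_{j=1}^d\bar\theta_j\otimes\theta_jF,\qquad F\in\Theta_b(\chi\bar\chi'),
\end{align}
where the $\theta_j$ form an orthonormal basis of $\Theta_d(\chi')$.
Entire functions have no zero divisors, so $R$ is injective and $S$ has no nonzero product vector when $d=2$.
The kernels depend continuously on the characters.
Allowing all orthonormal bases, we obtain a compact set of subspaces.

For the bound, note that
\begin{align}
\label{eq:gauss}
|(T^s_\ell k^s_w)(z)|\,e^{-\pi s(|z|^2+|w|^2)/2}=s\,e^{-\pi s|z-w-\ell|^2/2}.
\end{align}
Hence $\sum_j|\theta_j(z)|^2e^{-\pi d|z|^2}\ge d(1-\tau(d))$.
This gives $R^*R\ge d(1-\tau(d))\id$, and so $\Pi\le RR^*/(d(1-\tau(d)))$.

The operator $\tr_A[RR^*]$ has integral kernel $\cK_d(z,w)\cK_b(z,w)$, a double sum over lattice points $\ell,\ell'$.
The terms with $\ell=\ell'$ sum to $(db/N)\cK_N(z,w)$, an operator of norm $db/N$.
By \eqref{eq:gauss} and Schur's test, the remaining terms have norm at most
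\begin{align}
db\sum_{u\ne0}\int_{\C}e^{-\pi(d|z|^2+b|z-u|^2)/2}\,d^2z=\frac{2db}N\,\tau(db/N).
\end{align}
Combining these estimates proves \eqref{eq:latticebound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}(a)]
For large $N$ take $d=\lceil\eta N\rceil-1$.
Then \eqref{eq:latticebound} gives $\lambda\le(1-\eta)(1+O(1/N))$.
One fixed large $N$ thus supplies subspaces with $\lambda\le\lambda_0<1$.
The choice $d=2$ and $N>2/\eta$ supplies a set $\cX$ as in Proposition~\ref{prop:seed}.
By Corollary~\ref{cor:start}, $M(n)\to\infty$.

Using $m$ modes with $N=m$ gives $\lambda=O((1-\eta)^m)$ and $|S|\le m^m$.
Corollary~\ref{cor:bootstrap}, applied to nonadaptive codes with these inputs, completes the bound.

The lattice outcomes are continuous, so the later operations must be chosen measurably.
For fixed $n$ they have bounded size, by Carath\'eodory's theorem.
Their correctness is then a semialgebraic condition on the subspaces, and a Borel selection exists.
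\end{proof}

\subsection{Energy constraint}

To save energy we use photon counting, as in~\cite{winnel}, and keep the lattice protocol in reserve.

\begin{proof}[Proof of Theorem~\ref{thm:loss}(b)]
Fix $0<N_1<\bar N$, a rate $0<R<g(N_1)-g((1-\eta)N_1)$, and $\delta>0$.
Note that $R<Q_\eta$.
We use two kinds of blocks, each of $m$ modes.

In a \emph{counting block}, the inputs are halves of squeezed states with mean photon number $N_1$.
Each party measures its total photon number, obtaining $j+k$ on $B$ and $j$ on $A$.
By \eqref{eq:kraus}, the state is supported on the vectors $F(\hat b^*)(\sum_i\hat a_i^*\hat b_i^*)^j\ket0$, where $F$ is homogeneous of degree $k$ and the $\hat a_i^*$ are the creation operators of $A$.
This subspace has dimension $D_k=\binom{k+m-1}k$ and is invariant under conjugate interferometers on the two sides.
Schur's lemma gives $\lambda=D_k/D_{j+k}$.
As $m\to\infty$, we have $(j+k)/m\to N_1$ and $k/m\to(1-\eta)N_1$ in probability.
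So for large $m$ there is a finite set of outcomes, of probability at least $1-\delta$, on which $\lambda\le2^{-mR-7}$.
Call the block successful if one of these occurs.

A \emph{lattice block} uses Lemma~\ref{lem:lattice} with $N=m$.
For large $m$ it always gives $\lambda\le2^{-mR-7}$, and its mean energy is finite.

Fix such an $m$.
By part (a), a fixed number of uses produces enough perfect entanglement for Proposition~\ref{prop:compress}(a) to apply to all these subspaces.
Thereafter each lattice block and each successful counting block adds at least $mR$ perfect ebits.
Failed blocks are discarded.

Use counting blocks until $\lceil2\delta n/m\rceil$ of them have failed, and lattice blocks from then on.
Every branch delivers at least $(1-2\delta)nR-O(1)$ perfect ebits.
By the law of large numbers, the probability of switching tends to zero.
The expected energy per use is therefore at most $N_1+o(1)$, which is below $\bar N$ for large $n$.
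Letting $\delta\to0$ and $N_1\to\bar N$ gives the claimed rate.
\end{proof}

\subsection{Dephasing channels}

For dephasing channels, the solution of the Kadison--Singer problem replaces random compression and removes all dependence on dimension.
We use the following theorem of Marcus, Spielman, and Srivastava~\cite[Theorem 1.4]{mss}.
If $v_i$ are independent, finitely supported random vectors with $\sum_i\Ex v_iv_i^*=b\id$ and $\Ex\|v_i\|^2\le\delta$, then $\|\sum_iv_iv_i^*\|\le(\sqrt b+\sqrt\delta)^2$ with positive probability.
We apply it by repeated halving, as in~\cite{nou}.

\begin{lemma}
\label{lem:ks}
Suppose $\sum_xv_xv_x^*=\id$ and $\|v_x\|^2\le\lambda$.
If $L=2^k\le2^{-8}/\lambda$, the indices can be partitioned into sets $I_1,\dots,I_L$ with $\|L\sum_{x\in I_l}v_xv_x^*-\id\|\le1/2$ for all $l$.
\end{lemma}

\begin{proof}
Put $\sqrt{b_j}=1+\sum_{i=1}^j\sqrt{2^i\lambda}$.
We construct partitions into $2^j$ parts such that each part $I$ has $\|T-\id\|\le b_j-1$, where $T=2^j\sum_{x\in I}v_xv_x^*$.
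This holds for $j=0$.

Given a part $I$, assign to each $x\in I$ the vector $2^{(j+1)/2}(v_x,0)$ or $2^{(j+1)/2}(0,v_x)$, with equal probability.
Add short deterministic vectors whose outer products sum to $(b_j\id-T)\oplus(b_j\id-T)$.
The cited theorem gives a split of $I$ whose rescaled sums $T_1,T_2$ satisfy $T_i-T\le(b_{j+1}-b_j)\id$.
Since $T_1+T_2=2T$, this bounds $\|T_i-T\|$ and completes the induction.
Finally, $b_k\le(1+(2+\sqrt2)/16)^2<3/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dephasing}]
Take any $\psi$ and $\Gamma$ feasible in \eqref{eq:minimax}, with value $\lambda$.
Write $\psi=\sum_x\sqrt{p_x}\ket{a_x}\ket x$ with unit vectors $a_x$.
The output is supported on the orthonormal product vectors $\ket{a_x}\ket x$.
Let $\Gamma'$ be the matrix of $\Gamma$ on these vectors. Its diagonal entries are at most $\lambda$.
Alice instead prepares $\sum_x\sqrt{p_x}\ket{x,x}$, whose output $\omega$ has the same matrix in the basis $\ket{x,x}$.

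Put $v_x=\sqrt{\Gamma'}\ket x$, so that $\|v_x\|^2\le\lambda$ and $\sum_xv_xv_x^*\le\id$.
Add new letters $x$, with equally short vectors, until the sum is $\id$.
Then $e\mapsto\sum_x\braket{v_x|e}\ket{x,x}$ is an isometry.
The projector $\Pi$ onto its range $S$ compresses to $\Gamma'$ on the original letters.

Let $k=\lfloor\log(1/\lambda)\rfloor-8$.
If $k<1$ there is nothing to prove.
Otherwise take the partition of Lemma~\ref{lem:ks}.
Alice coherently computes the label $l$ of the part containing $x$ and measures her $x$ register in the Fourier basis.
Bob undoes the resulting phases.
The subspace now has the form in Lemma~\ref{lem:decode}, with
\begin{align}
X(\ket l\otimes e)=\sqrt L\sum_{x\in I_l}\braket{v_x|e}\ket x,\qquad \|X^*X-\id\|\le\tfrac12,\qquad\sigma=\id .
\end{align}
Hence $S$ yields $\Phi_M$ for $M=2^{k-1}\ge2^{-10}/\lambda$.
The adjoint of this protocol, applied to $\Phi_M$, lies between $0$ and $\id$ and fixes $S$, so it dominates $\Pi$.
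Its fidelity on $\omega$ is therefore at least $\tr[\Pi\omega]\ge1-\eps$.
Taking the infimum over $\psi$ and $\Gamma$ proves the first claim.

At $\eps=0$, the optimal $\Gamma'$ is the support projector of $\omega$.
Its diagonal entries are $\ell_x(p)=p_x\bra{\phi_x}\rho_E^{-1}\ket{\phi_x}$, where $\rho_E=\sum_xp_x\phi_x\phi_x^*$ and the inverse is taken on the support.
Thus $f(\cN,0)=\inf_p\max_x\ell_x(p)$.
These entries sum to the rank of $\rho_E$, which gives $f(\cN,0)\ge1/\nu$.

For equality we use Barthe's scaling argument~\cite{barthe}.
By Edmonds' description of the matroid polytope~\cite{edmonds}, the constant vector $1/\nu$ is a mixture of indicator vectors of linearly independent sets.
On a set $T$ attaining $\nu$, these sets must restrict to bases of the span of $T$.
For $p_x\propto e^{t_x}$ supported on $T$, Cauchy--Binet shows that $\ell(p)$ is the gradient of $\ln\sum_I|\det\phi_I|^2e^{\sum_{x\in I}t_x}$, where $I$ runs over those bases.
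The range of this gradient is dense in the convex hull of their indicator vectors.
Hence $f(\cN,0)=1/\nu$.

Products of independent sets are independent.
Sampling from the mixture in each coordinate shows that any set $T$ of words of length $n$ has rank at least $|T|/\nu^n$.
Product sets attain this, so $f(\cN^{\otimes n},0)=\nu^{-n}$.
\end{proof}

Backward communication is essential here.
Take $d^2$ generic vectors $\phi_x\in\C^d$ with $d\ge2$, so that $\nu=d$.
The operators $\phi_x\phi_x^*$ are linearly independent, as are their tensor products.
For two orthonormal codewords $u,u'$, the Knill--Laflamme conditions~\cite{kl} then require $|u_x|=|u'_x|$ and $u_x\overline{u'_x}=0$ for all $x$, which is impossible.
Forward communication only selects among such codes.
So no qubit can be sent perfectly at any blocklength with forward communication alone, whereas two-way codes achieve rate $\log d$.

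\section{Discussion}

We have shown that, for photon loss, requiring exactly zero error costs $O(\log^*n)$ qubits in $n$ uses.
For dephasing, two-way codes meet the minimax converse up to a universal constant, so they have the same error exponent as the converse at all rates where that exponent is continuous.
Such tightness cannot hold for every channel.
Barber and Pirandola~\cite{bp} showed that the two-way capacity of the qubit depolarizing channel lies strictly below the corresponding relative entropy bound.

Theorem~\ref{thm:hashing} leaves a case open.
We have not proved it for every subspace with $\lambda(S)<1$.
Corollary~\ref{cor:bootstrap} shows that the exact rate is always either zero or at least $-\log\lambda(S)$, a dichotomy like the one in Shannon's feedback theorem~\cite{shannon}.
What remains is to decide whether one perfect ebit can always be produced when both conditions of the theorem fail.
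We also do not know whether the $O(\log^*n)$ term can be made constant, or whether adaptive use of a dephasing channel can exceed the zero-error rate $\log\nu$.

Finally, our protocols assume ideal local operations, and the proofs establish existence without efficiency.
The bosonic results also depend on the environment being in the vacuum state.
With thermal noise the output of a squeezed input has full support, so the present construction does not apply.

\end{document}
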